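\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\re}{\mathop{\rm Re}}

\begin{document}

\begin{center}{\large\bf
Zeros of the coefficient polynomials in the structure function\\
of the one-dimensional log-gas}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
For the one-component log-gas on a circle at inverse temperature $\beta>0$, the thermodynamic limit of the structure function has a small wavenumber expansion whose coefficients are, after scaling, polynomials $p_j(\beta/2)$. Forrester, Jancovici and McAnally calculated them for $j\le 9$ and found that their coefficients alternate in sign and that their zeros have modulus one. We prove both properties for every $j$. We also prove that the zeros of $p_j(x)/(x-1)$ are simple and strictly interlace those of $p_{j+1}(x)/(x-1)$ for every $j$, and for $j\ge7$ we confine each zero to an explicit arc. The proof rests on a two-index recurrence which generates all the polynomials, and on an estimate for its solution with explicit constants.
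\end{quote}

\section{Introduction}

Consider $N$ charges at positions $x_1,\dots,x_N$ on a circle of length $L$, with probability density proportional to
\begin{equation}\label{gas}
\prod_{1\le a<b\le N}|e^{2\pi i x_a/L}-e^{2\pi i x_b/L}|^\beta ,\qquad \beta>0 .
\end{equation}
This is the one-component log-gas, or circular $\beta$ ensemble. Throughout, its structure function at density $\rho$ means the thermodynamic limit
\begin{equation}\label{S}
S(k;\beta)=\lim\frac1L\Big\langle\Big|\sum_{a=1}^N e^{2\pi i m x_a/L}\Big|^2\Big\rangle,
\qquad N\to\infty,\quad \frac NL=\rho,\quad \frac{2\pi m}L\to k ,
\end{equation}
where $m$ is an integer. We write $x=\beta/2$ and $f(k;\beta)=\pi\beta S(k;\beta)/k$ for $k>0$.

Starting from Ha's integral formula for rational $\beta$ \cite{Ha}, Forrester, Jancovici and McAnally \cite{FJM} showed that $f$ continues analytically to the disc $|k|<\min(2\pi\rho,\pi\beta\rho)$, and that there
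\begin{equation}\label{fe}
f(k;\beta)=f(-2k/\beta;4/\beta).
\end{equation}
They conjectured that the coefficients in
\begin{equation}\label{series}
f(k;\beta)=1+\sum_{j\ge1}p_j(x)\Big(\frac{k}{\pi\beta\rho}\Big)^j
\end{equation}
are polynomials of degree $j$, and on this basis determined $p_1,\dots,p_9$. In these nine cases they observed that the coefficients alternate in sign and that all zeros satisfy $|x|=1$.

Witte and Forrester \cite{WF} later recovered the same polynomials from the loop equations, and Forrester \cite{Fo21} obtained $p_{10}$; see also the review \cite{Fo23}. To our recollection, the interlacing of the zeros in the computed cases has also been remarked on in that literature. For general $\beta$ there are now representations of the pair correlation function \cite{QV,AN}, and its leading decay is known \cite{As}. These works do not treat the zeros of the $p_j$ in general. Our aim is to do so in every degree.

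We first need the expansion itself for all $\beta$.

\begin{theorem}\label{T1}
Let $\beta>0$. The limit (\ref{S}) exists for $0<k<2\pi\rho$. The function $f$ continues analytically to the $k$-plane cut along $(-\infty,-\pi\beta\rho]$ and $[2\pi\rho,\infty)$, and satisfies (\ref{fe}) there. The coefficients in (\ref{series}) are
\begin{equation}\label{pQ}
p_n(-z)=\frac{(-1)^n}{n!}(1+z)\,Q_n(z),\qquad Q_n:=d_{1,n},
\end{equation}
where $d_{1,1}=1$, $d_{l,n}=0$ unless $1\le l\le n$, and for $l,n\ge1$
\begin{equation}\label{rec}
d_{l,n+1}=d_{l-1,n}+\Big(2l+z+\frac{nz}{l}\Big)d_{l,n}+l(l+1+z)\,d_{l+1,n}.
\end{equation}
In particular $(-1)^np_n(-z)$ is a polynomial of degree $n$ with all coefficients positive.
\end{theorem}

The polynomial structure is already used in \cite{WF,Fo21}. What matters for us is the recurrence (\ref{rec}), which leads to the main result.

\begin{theorem}\label{T2}
For every $n\ge1$ all zeros of $p_n$ lie on the unit circle. More precisely, the zeros of $p_n(x)/(x-1)$ are $x=-e^{i\theta_{n,j}}$, $1\le j\le n-1$, where
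\begin{equation}\label{inter}
0<\theta_{n+1,1}<\theta_{n,1}<\theta_{n+1,2}<\dots<\theta_{n,n-1}<\theta_{n+1,n}<2\pi .
\end{equation}
For $n\ge7$ they satisfy $|\Theta_n(\theta_{n,j})-j\pi|<\pi/2$, where
\begin{equation}\label{Theta}
\Theta_n(\theta)=\frac{n\theta}2-\sum_{m=2}^{n}\arg(m+e^{i\theta})+\sum_{m=2}^{n-1}\arg(m-e^{i\theta}),
\end{equation}
and consequently $|\theta_{n,j}-2\pi j/n|<(\pi+4\log n)/n$.
\end{theorem}

Section 2 derives the functional equation for all $\beta$, together with a finite sum for $p_n$. Section 3 turns this sum into (\ref{rec}). In Section 4 the functional equation is used to reduce Theorem \ref{T2} to one inequality for $d_{2,n}$. That inequality is proved in Section 5 by comparison with an explicit approximate solution of the recurrence. The elementary estimates needed there are collected in three appendices.

\section{The functional equation for general $\beta$}

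Let $J_\kappa$ be the Jack polynomial with parameter $\alpha=1/x$, and $C_\kappa$ its squared norm in the combinatorial scalar product. For a partition $\kappa$ of $m\ge1$ put
$$
[u]_\kappa=\prod_{(i,j)\in\kappa}\big(u+j-1-x(i-1)\big),\qquad
\vartheta_\kappa=\prod_{(i,j)\in\kappa\setminus\{(1,1)\}}\big(\alpha(j-1)-(i-1)\big).
$$
We use the standard formulas \cite[Ch.~VI.10]{Ma}
\begin{equation}\label{jack}
\sum_a t_a^m=\alpha m\sum_{|\kappa|=m}\frac{\vartheta_\kappa}{C_\kappa}J_\kappa(t),\qquad
J_\kappa(1^M)=\alpha^m[xM]_\kappa .
\end{equation}
Thus $J_\kappa(1^M)/M$ is a polynomial in $M$ with value $\vartheta_\kappa$ at $M=0$.

The power sum has squared norm $\alpha m$, so the numbers $\pi_m(\kappa)=\alpha m\vartheta_\kappa^2/C_\kappa$ are probabilities. They are a degenerate case of Kerov's $z$-measures \cite{Ke}. Since $C_{\kappa'}(1/\alpha)=\alpha^{-2m}C_\kappa(\alpha)$, they are unchanged when $\kappa$ is transposed and $x$ is replaced by $1/x$. Define
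$$
\mu_m(u,v)=\sum_{|\kappa|=m}\pi_m(\kappa)\frac{[u]_\kappa}{[v]_\kappa},\qquad \mu_0=1 .
$$

With respect to (\ref{gas}), the $J_\kappa$ with at most $N$ parts are orthogonal, with squared norms $C_\kappa[xN]_\kappa/[xN+1-x]_\kappa$. Hence, as in \cite[Proposition 3]{JM}, for $1\le m\le N$
\begin{equation}\label{finite}
\frac xm\Big\langle\Big|\sum_a e^{2\pi i m x_a/L}\Big|^2\Big\rangle=F_m\Big(\frac m{xN}\Big),
\qquad F_m(y):=\mu_m\Big(\frac my,\frac my+1-x\Big).
\end{equation}
Written out,
$$
F_m(y)=\sum_{|\kappa|=m}\pi_m(\kappa)\prod_{(i,j)\in\kappa}\Big(1+\frac{(x-1)y/m}{1+y(j-xi)/m}\Big).
$$
Each product has $m$ factors, and $(j-xi)/m\in[-x,1]$. So the $F_m$ are analytic, and bounded on compact sets uniformly in $m$, in the domain $\Omega=\mathbb C\setminus((-\infty,-1]\cup[1/x,\infty))$.

To find their Taylor coefficients we continue the moments of a Jacobi ensemble to zero particles, a device also used in \cite{FL}. Take the density on $[0,1]^M$ proportional to $\prod t_i^{a-1}(1-t_i)^{b-1}\prod_{i<j}|t_i-t_j|^{2x}$, with $a,b>0$. Kadell's integral \cite{Ka} states that
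$$
\langle J_\kappa\rangle=J_\kappa(1^M)\frac{[u]_\kappa}{[v]_\kappa},\qquad u=a+(M-1)x,\quad v=a+b+2(M-1)x .
$$
By (\ref{jack}), $M^{-1}\langle\sum t_i^m\rangle$ is therefore a polynomial in $M$ with coefficients rational in $u,v$, and its value at $M=0$ is $\mu_m(u,v)$.

The reflection $t_i\mapsto1-t_i$ replaces $u$ by $v-u$. Expanding $(1-t_i)^m$ gives an identity between these polynomials. It holds for all positive integers $M$, and hence at $M=0$, where it reads
$$
\mu_m(u,v)=\sum_{j=0}^m(-1)^j\binom mj\mu_j(v-u,v).
$$
For $F_m$ we have $v-u=1-x$. The $j$th term is $O(y^j)$, and its coefficient of $y^n$ is $O(m^{j-n})$. As $m\to\infty$ only $j=n$ survives, so the coefficient of $y^n$ in $F_m$ tends to
\begin{equation}\label{psum}
p_n(x)=\frac{(-1)^n}{n!}\sum_{|\kappa|=n}\pi_n(\kappa)[1-x]_\kappa
=\frac{(-1)^n}{n!}\sum_{|\kappa|=n}\pi_n(\kappa)\prod_{(i,j)\in\kappa}(j-xi).
\end{equation}

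By Vitali's theorem $F_m$ converges locally uniformly on $\Omega$. In (\ref{finite}) the argument tends to $k/\pi\beta\rho$, which lies in $\Omega$ for $0<k<2\pi\rho$. This gives the existence of (\ref{S}), the analytic continuation, and (\ref{series}). Transposing $\kappa$ in (\ref{psum}) shows that
\begin{equation}\label{dual}
p_n(1/x)=(-x)^{-n}p_n(x),
\end{equation}
which is (\ref{fe}).

\section{A recurrence for the polynomials}

We shall embed (\ref{psum}) in a closed linear system by considering all powers of one random function. This was suggested by the system of differential equations of Qu and Valk\'o \cite[Theorem 2]{QV} for the moments of a random phase. Here the random function is a resolvent entry in the Laguerre ensemble.

Let $M\ge2$ and $u>(M-1)x$. By \cite[Theorem 3.4]{DE} there is a lower bidiagonal $M\times M$ matrix $\mathsf B$ with independent entries and the following properties. The variable $h=\mathsf B_{11}^2$ has density proportional to $h^{u-1}e^{-h}$. The eigenvalues $t_i$ of $\mathsf{BB}^T$ have density proportional to
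$$
\prod_i t_i^{u-(M-1)x-1}e^{-t_i}\prod_{i<j}|t_i-t_j|^{2x}.
$$
The squared first components $w_i$ of the eigenvectors are independent of the $t_i$, with density proportional to $\prod w_i^{x-1}$ on the simplex.

Define a formal power series $g$ in $\xi$ by
$$
1+g=\big((1-\xi\,\mathsf{BB}^T)^{-1}\big)_{11}=\sum_i\frac{w_i}{1-\xi t_i}.
$$
Note that $h=\sum w_it_i$, and put $P=\sum t_i$. For any polynomial $\Phi=\Phi(g)$,
\begin{align}
\langle\xi\partial_\xi\Phi\rangle&=\langle(P-Mu)\Phi\rangle,\label{i1}\\
\big\langle\big(g/\xi-h(1+g)\big)\Phi'\big\rangle&=-x\langle(P-Mh)\Phi\rangle,\label{i2}\\
\langle(h-u)\Phi\rangle&=\langle g(1+g)\Phi'\rangle.\label{i3}
\end{align}
Equation (\ref{i1}) comes from scaling all the $t_i$. Equation (\ref{i2}) comes from the change of variables $w_i\mapsto w_ie^{\epsilon t_i}/\sum_j w_je^{\epsilon t_j}$, which preserves the measure with density $\prod w_i^{-1}$ on the simplex, on differentiating at $\epsilon=0$. For (\ref{i3}), the Schur complement formula gives $1+g=1/(1-h\tilde g)$ with $\tilde g$ independent of $h$. Hence $h\partial_hg=g(1+g)$, and we integrate by parts in $h$.

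Eliminating $P$ between (\ref{i1}) and (\ref{i2}), and then $h$ by (\ref{i3}), we get
$$
\langle g\Phi'/\xi+x\xi\partial_\xi\Phi\rangle
=\big\langle u(1+g)\Phi'+g(1+g)\big[((1+g)\Phi')'+xM\Phi'\big]\big\rangle .
$$
Take $\Phi=g^l$, and let $e_{l,n}$ be the coefficient of $\xi^n$ in $\langle g^l\rangle$. Then for $l\ge1$
$$
e_{l,n+1}=(u+l-1)e_{l-1,n}+\Big(u+xM+2l-1-\frac{xn}l\Big)e_{l,n}+(xM+l)e_{l+1,n},
$$
with $e_{0,n}=\delta_{n,0}$ and $e_{l,0}=\delta_{l,0}$. These equations define the $e_{l,n}$ as polynomials in $u$ and $M$.

Now $e_{1,n}=M^{-1}\langle\sum t_i^n\rangle$ for $n\ge1$, and the Laguerre limit of Kadell's integral is $\langle J_\kappa\rangle=J_\kappa(1^M)[u]_\kappa$. As in Section 2, it follows that $e_{1,n}=\sum_\kappa\pi_n(\kappa)[u]_\kappa$ at $M=0$. Put $M=0$, $z=-x$ and $u=1+z$. The solution is then $e_{l,n}=(1+z)(2+z)\cdots(l+z)\,d_{l,n}$, with $d_{l,n}$ given by (\ref{rec}), and (\ref{psum}) becomes (\ref{pQ}).

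By induction, $d_{l,n}$ has degree $n-l$ in $z$ and all its coefficients are positive. This completes the proof of Theorem \ref{T1}.

\section{The zeros}

From now on $z=e^{i\theta}$ and $c=\cos\theta$, unless the disc is mentioned. By (\ref{dual}) the polynomial $Q_n$ is palindromic, so $z^{-(n-1)/2}Q_n$ is a real polynomial in $s=2\cos(\theta/2)$. The recurrence gives the following, in agreement with \cite{FJM}.
$$
\begin{array}{c|l|l}
n&z^{-(n-1)/2}Q_n&s^2\hbox{ at the zeros (rounded)}\\ \hline
2&2s&0\\
3&6s^2-1&0.17\\
4&12s(2s^2-1)&0,\ 0.5\\
5&4(30s^4-29s^2+2)&0.07,\ 0.89\\
6&12s(60s^4-92s^2+19)&0,\ 0.25,\ 1.29\\
7&6(840s^6-1826s^4+737s^2-30)&0.05,\ 0.47,\ 1.66
\end{array}
$$
This proves Theorem \ref{T2} for $n\le6$.

For larger $n$ introduce
\begin{equation}\label{Z}
A_m=m^2\,\frac{m+1+z}{m-z},\qquad Z_{l,n}=\frac{(n-l)!\;d_{l,n}}{A_lA_{l+1}\cdots A_{n-1}} .
\end{equation}
In Section 5 we prove that
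\begin{equation}\label{key}
\re Z_{2,n}>0\qquad(|z|=1,\ n\ge7).
\end{equation}
Granting this, the theorem follows by the argument familiar for paraorthogonal polynomials \cite{Si}.

Put $E=(2+z)d_{2,n}$ and $E^*(z)=z^nE(1/z)$. The case $l=1$ of (\ref{rec}) and the palindromic property give
$$
E=Q_{n+1}-(2+(n+1)z)Q_n,\qquad E^*=Q_{n+1}-(2z+n+1)Q_n,
$$
so that
\begin{equation}\label{EE}
E-E^*=(n-1)(1-z)Q_n .
\end{equation}
The function $Z_{2,n}$ is analytic on the closed unit disc, so (\ref{key}) holds throughout the disc and $E$ has no zeros there. Thus $E^*/E$ is a Blaschke product of degree $n$. On the circle it equals $e^{2i\phi}$, where
$$
\phi(\theta)=n\theta/2-\arg E=\Theta_n(\theta)-\arg Z_{2,n} .
$$
Hence $\phi$ increases strictly from $0$ to $n\pi$ on $[0,2\pi]$. By (\ref{EE}), the $n-1$ zeros of $Q_n$ are the points $e^{i\theta_{n,j}}$ with $\phi(\theta_{n,j})=j\pi$.

At $\theta_{n,j}$ the real function $z^{-n/2}Q_{n+1}$ equals $z^{-n/2}E=(-1)^j|E|$. It is positive at $\theta=0$ and has sign $(-1)^n$ at $\theta=2\pi$. It therefore vanishes in each of the $n$ gaps, which is (\ref{inter}). The last assertions of Theorem \ref{T2} follow from $|\arg Z_{2,n}|<\pi/2$ and $|\arg(m\pm z)|\le\arcsin(1/m)\le\log\frac m{m-1}$.

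The identity (\ref{EE}) does not depend on (\ref{key}). Since $|E^*|=|E|$ on the circle, it also gives
\begin{equation}\label{refl}
|Z_{1,n}-Z_{2,n}|=|Z_{2,n}|\qquad(|z|=1),
\end{equation}
which is used in the proof of (\ref{key}).

\section{Perturbation about an approximate solution}

We may assume $z\ne1$, since the bound (\ref{claim}) below extends to $z=1$ by continuity. Put
$$
\eta=z(1+2z),\qquad \varepsilon=1+2c,\qquad B=1+n/l,\qquad b=2l+Bz ,
$$
and note that $|\eta|=|2+z|=\sqrt{5+4c}$. In the variables (\ref{Z}) the recurrence is
\begin{equation}\label{Zrec}
A_nZ_{l,n+1}=A_{l-1}Z_{l-1,n}+(n-l+1)\big[bZ_{l,n}+(n-l)(1-z/l)Z_{l+1,n}\big].
\end{equation}
Our approximate solution is
$$
Z^0_{l,n}=1-(n-l)\omega_n,\qquad \omega_n=\frac{\eta}{(n-1)(n+z)} .
$$
On substituting it in (\ref{Zrec}), the right side exceeds the left by
$$
\frac{\eta z\,(n-l+1)(n-l)}{(l-1-z)(n-1)(n+z)}\Big(\frac{1+z}l+\frac{2z(1-z)}{n-z}\Big).
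$$
This vanishes for $l=n$. Also $Z_{n,n}=1$ and $Z_{1,2}=Z^0_{1,2}$. Hence $Z=Z^0$ for $l=n-1$ and $l=n$. For $l\le n-2$ we define $T_{l,n}$ by
\begin{equation}\label{Tdef}
\tilde Z_{l,n}:=Z_{l,n}-Z^0_{l,n}=\eta\,\frac{(n-l)(n-l-1)}{A_{n-1}A_{n-2}}\,T_{l,n}.
\end{equation}
With the abbreviations $m=l-1$, $\nu=n-2$ and $r=n-l-1$, we obtain for $2\le l\le n-1$
\begin{gather}
T_{l,n+1}=\frac{A_mT_{l-1,n}+rb\,T_{l,n}+r(r-1)(1-z/l)T_{l+1,n}}{A_\nu}+\sigma_{l,n},\label{Trec}\\
\sigma_{l,n}=\frac{(n-1)z}{(m-z)(n-1-z)}\Big(\frac{1+z}l+\frac{2z(1-z)}{n-z}\Big).\nonumber
\end{gather}
Any undefined $T$ in (\ref{Trec}) has coefficient zero.

Let $\gamma=1/2$ for $c\ge0$ and $\gamma=5/6$ for $c<0$. We claim that
\begin{equation}\label{claim}
|T_{l,n}|\le G_{l,n}:=\frac{10(n-5)}l+\gamma\,\frac{(n-l-2)(n-l-3)}{l(l-1)}\qquad(n\ge7,\ 2\le l\le n-2).
\end{equation}
The proof is by induction on $n$ at fixed $z$. Appendix A treats $n=7$. The step from $n$ to $n+1$ is made in Appendix B for $l\ge3$, and in Appendix C for $l=2$.

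Here we show that (\ref{claim}) for a given $n\ge7$ implies (\ref{key}) for the same $n$. For $j\ge2$,
$$
\frac{|A_j|^2}{j^4}=1+\frac{(2j+1)\varepsilon}{j^2+j+1-j\varepsilon}\ge1+\frac{(2j+1)\varepsilon}{j^2+j+1}.
$$
Therefore $|A_{n-1}A_{n-2}|\ge(n-1)^2(n-2)^2\,\Pi$, where $\Pi=1+2\varepsilon/n$ if $\varepsilon\ge0$ and $\Pi=1+2\varepsilon/(n-2)$ if $\varepsilon\le0$. It follows that
\begin{equation}\label{small}
|\tilde Z_{2,n}|\le\frac{|\eta|}{\Pi}\,\frac{(n-3)G_{2,n}}{(n-1)^2(n-2)}<
\begin{cases}
1-3/(n+1),&0\le c\le1,\\
1,&-\frac12\le c<0,\\
1-7/(4n),&-1\le c\le-\frac12 .
\end{cases}
\end{equation}

To check the second inequality, use $|\eta|\le(7+2c)/3$ for $c\ge0$ and $|\eta|\le(9+4c)/4$ for $c<0$. The resulting bound is fractional linear in $c$ on each interval, so only the endpoints matter. At $c=1,\,0^+,\,0^-,\,-\frac12,\,-1$ the inequality says, in turn, that the following are positive:
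\begin{gather*}
n^5-27n^4+223n^3-117n^2-992n+96,\\
5n^5-111n^4+747n^3-721n^2-1920n+96,\\
n^4-32n^3+687n^2-1672n-64,\\
13n^4-276n^3+2291n^2-4716n+168,\\
23n^4-372n^3+2161n^2-3948n+336 .
\end{gather*}
The quadratics formed from the three leading coefficients exceed $40$, $130$, $430$, $826$ and $656$ respectively. This outweighs the remaining terms for $n\ge7$, except in the second line at $n=7$. There the quadratic equals $215$, which suffices.

Finally, $\re Z^0_{2,n}$ is at least the right side of (\ref{small}). On the first interval this follows from $|\eta|/|n+z|\le3/(n+1)$. On the second it holds because $\re\omega_n$ has the sign of $n(4c^2+c-2)+\varepsilon$, which is negative. On the third it follows from $|\eta|\le7/4$ and $(n-2)/(n-1)^2\le1/n$. This proves (\ref{key}).

\section{Conclusion}

The sign pattern and the location of the zeros found in \cite{FJM} for $j\le9$ hold in all degrees. The zero $x=1$ of $p_j$ is simple for odd $j$ and double for even $j$. All other zeros are simple, and the zeros become uniformly distributed on the circle as $j\to\infty$.

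The functional equation enters the proof twice. It gives the decomposition (\ref{EE}). Through (\ref{refl}) it also controls the row $l=1$ of the recurrence, in which errors are not damped when $|z|=1$.

\appendix
\setcounter{section}{1}\setcounter{equation}{0}
\section*{Appendix A}

This appendix supplies the starting values. Six steps of (\ref{rec}) give
\begin{align*}
d_{1,7}&=5040(1+z^6)+19284(z+z^5)+36198(z^2+z^4)+43728z^3,\\
d_{2,7}&=15120+36276z+40256z^2+26700z^3+10888z^4+2208z^5,\\
d_{3,7}&=12600+20190z+13878z^2+5010z^3+828z^4,\\
d_{4,7}&=4200+4408z+1752z^2+272z^3,\qquad d_{5,7}=630+395z+70z^2 .
\end{align*}
Write $(a_0,a_1,\dots)$ for $\sum a_jz^j$. Then (\ref{Z}) and (\ref{Tdef}) give
\begin{align*}
T_{2,7}&=\frac{(-66960,-208836,-150924,3413,70246,21366,-21046,4297,-276)}{24(3+z)(4+z)(25-z^2)(6-z)},\\
T_{3,7}&=\frac{(-9000,-22950,-3911,6409,2282,-859,69)}{12(4+z)(25-z^2)(6-z)},\\
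T_{4,7}&=\frac{(-330,-709,182,154,-17)}{2(25-z^2)(6-z)},\qquad
T_{5,7}=\frac{(-30,-55,35)}{(5-z)(6-z)} .
\end{align*}
Carry out each division in ascending powers up to $z^8$. For $T_{2,7}$ the quotient is, to three decimals,
$$
(-1.550,-4.188,-1.832,0.569,1.163,-0.012,-0.399,0.301,-0.155).
$$
In the four cases the moduli of the coefficients of the quotient sum to less than $10.2$, $5.8$, $4.3$ and $3.9$. Bound each remainder by the sum of the moduli of its coefficients, and use $|j\pm z|\ge j-1$ in the denominator. The remainders then contribute less than $0.3$, $0.01$, $0.01$ and $0.01$. Since $G_{2,7},\dots,G_{5,7}$ are at least $11.5$, $6.8$, $5$ and $4$, (\ref{claim}) holds for $n=7$.

Appendix C also uses the quantity
\begin{equation}\label{U}
U_n=\frac{A_1\tilde Z_{1,n}}{\eta}+\frac{(n-2)z(1+z)}{2(1-z)(n+z)} .
\end{equation}
For $n=7$ it has denominator $120(3+z)\cdots(7+z)$ and numerator
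$$
(-44640,-123336,-211700,-283042,-168163,60116,70940,-39478,7003,-420).
$$
Hence
\begin{equation}\label{U7}
|U_7|\le\frac{1008838}{120\cdot5576}<1.51\qquad(c\ge3/4).
\end{equation}

\setcounter{section}{2}\setcounter{equation}{0}
\section*{Appendix B}

Here we make the induction step for $l\ge3$. Thus $m\ge2$, $r\ge0$ and $\nu=m+r\ge5$.

\subsubsection*{Bounds on the coefficients}

For $\nu\ge5$ and $m\ge2$ we have $|A_\nu|\ge a_\nu$ and $|A_m|\le\bar a_m$, where
\begin{equation}\label{aa}
\begin{array}{lll}
a_\nu=\nu^2+\varepsilon\nu+4c-\frac32,\quad&\bar a_m=m^2(m+1+c)/(m-c),\quad&(c\ge0),\\[3pt]
a_\nu=\nu^2+\varepsilon\nu-\frac32(1+c),&\bar a_m=m^2+\varepsilon m-c,&(c\le0).
\end{array}
\end{equation}
Both bounds come from $|A_j|=j^2|1+\varepsilon/(j-z)|$. Taking the real part gives
$$
|A_\nu|\ge\nu^2+\varepsilon\nu+\varepsilon\Big(c+\re\frac{z^2}{\nu-z}\Big).
$$
For $c\le0$ the last bracket equals $\nu(\nu c-1)/|\nu-z|^2$ and lies in $[c-\frac15,0]$, which suffices. For $c\ge0$ use $\varepsilon c\ge4c-\frac98$ and $\varepsilon\re\frac{z^2}{\nu-z}\ge-\frac38$. The latter holds because
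$$
3|\nu-z|^2+8\varepsilon\big(\nu(2c^2-1)-c\big)\ge\nu\,(32c^3+12.8c^2-23.6c+7)>0 .
$$
For $\varepsilon\ge0$ the upper bound is the triangle inequality. For $\varepsilon<0$ write $1+\frac{\varepsilon}{m-z}=1+\varepsilon+|\varepsilon|\frac{m-1-z}{m-z}$, and note that the last fraction has modulus at most $m/(m+1)$.

Next, $4|m-z|^2=(m-1)^2|1+z|^2+l^2|1-z|^2$. By the Cauchy--Schwarz inequality and $n-1\ge\max(6,m+1)$,
$$
l\,|\sigma_{l,n}|\le\frac{2(n-1)}{n-2}\Big(\frac1{(m-1)^2}+\frac4{(n-1)^2}\Big)^{1/2}\le10\delta,\qquad\delta:=\frac{0.51}m .
$$

Finally, for real $u,v$ and any $\Lambda>0$,
\begin{equation}\label{tan}
|u+vz|\le(\Lambda^2+u^2+v^2+2uvc)/(2\Lambda) .
\end{equation}
Taking $\Lambda=2l+B$ gives
$$
|b|\le\bar b:=2l+cB+(1-c)\lambda,\qquad\lambda=\frac{B^2}{2l+B},\qquad B=2+\frac{r+1}l .
$$
Taking $\Lambda=l\mp1$ gives $|l-z|\le\zeta$, where $\zeta$ is the piecewise linear function of $c$ with values $m$, $l+1/m$, $l+1$ at $c=1,0,-1$.

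\subsubsection*{Reduction to three values of $c$}

Insert these bounds and (\ref{claim}) in (\ref{Trec}), and put $D=n-5=m+r-3$. After multiplication by $la_\nu/(10D)$, the bound $|T_{l,n+1}|\le G_{l,n+1}$ follows from
\begin{equation}\label{E}
{\cal E}:=\Big(1+\frac{1-\delta}D\Big)a_\nu-\frac lm\bar a_m-r\bar b-\frac{r(r-1)\zeta}{l+1}+\frac{\gamma\,r(r-1)}{10mD}\,Y\ge0,
\end{equation}
where
$$
Y=a_\nu-\frac l{m-1}\bar a_m-(r-2)\bar b-\frac{(r-2)(r-3)m\zeta}{l(l+1)} .
$$
The quantity $Y$ matters only for $r\ge2$. As a function of $c$, $\cal E$ is concave on $[0,1]$ and linear on $[-1,0]$. It is therefore enough to consider $c=1,0,-1$.

When $m=2$ we have $r\ge3$. When $m\ge3$ we shall use
\begin{equation}\label{aux}
\begin{gathered}
1-\delta\ge0.83,\qquad\lambda\le\frac{B^2}{B+8},\qquad\frac{r-1}l\ge B-\frac52,\\
\frac{(r-1)(r-2)}{mD}\ge B-\frac72\quad\hbox{if }B\ge\frac72 .
\end{gathered}
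\end{equation}
For the last of these put $t=(r-1)/l\ge1$, and note that $(r-2)/m\ge t$ and $(r-1)/D\ge t/(t+1)$.

\subsubsection*{The case $c=1$}

Here
\begin{align*}
{\cal E}&=1.99-\frac{3.06}m-\frac6{m-1}+\frac{20.5(1-\delta)}D+r\Big[1-\delta-\frac2l+\frac{m(r-1)}{l(l+1)}+\frac{(r-1)Y}{20mD}\Big],\\
Y&=2m+\frac32-\frac{17}{m-1}-\frac6{(m-1)^2}+(r-2)\Big[4-\frac4l+\frac{2m(r-3)}{l(l+1)}\Big].
\end{align*}
Let $m=2$. For $r=3,4,5,6$ the values of $\cal E$ exceed $2.2$, $0.7$, $1$ and $2.5$. For $r\ge7$ we have $Y>0$, so ${\cal E}>r(r-1)/6-5.54>0$.

Let $m\ge3$. Then $Y\ge-5/2$ for $r\ge2$, so
$$
{\cal E}\ge\Big(1.99-\frac{3.06}m-\frac6{m-1}\Big)+\Big(\frac{17}D+0.33r\Big).
$$
The first bracket is positive for $m\ge6$. For $3\le m\le5$ it is at least $-2.03$, while the second exceeds $4$ because $D\le r+2$.

\subsubsection*{The case $c=0$}

Here
$$
Y=2m+\frac12-\frac4{m-1}+(r-2)\Big[4-\lambda+\frac{(2m+1)(r-3)}{l(l+1)}\Big].
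$$
This is positive for $r\ge2$, since $\lambda\le B-\frac32$ and $(r-3)/l\ge B-\frac{10}3$. It therefore suffices to take $\gamma=1/2$. Then
\begin{gather*}
{\cal E}=0.99-\frac{2.04}m+\frac{10.5(1-\delta)}D+r\Psi,\\
\Psi=1-\delta-\lambda+\frac{(m-1)(r-1)}{m(l+1)}+\frac{(r-1)Y}{20mD}.
\end{gather*}
For $m=2$,
$$
{\cal E}=-0.03+\frac{7.8225}{r-1}+r\Psi,\qquad\Psi=\frac{r^3-11.4r-1508}{480(r+25)} .
$$
We have $r\Psi>-0.6$ for $3\le r\le11$, and $r\Psi>0.05$ for $r\ge12$. In both cases ${\cal E}>0$.

For $m\ge3$ it is enough that $\Psi\ge0$ when $r\ge1$. By (\ref{aux}),
$$
\Psi\ge0.83+\frac8{15}\Big(B-\frac52\Big)-\frac{B^2}{B+8}.
$$
The right side is concave, and is positive at $B=2$ and at $B=6.5$. For $B\ge6.5$ we have $\lambda\le B-3.5$, and the square bracket in $Y$ is at least $3.3+0.4B$. Keeping the term in $Y$ then gives $\Psi\ge0.02B^2-0.372B+2.41>0$.

\subsubsection*{The case $c=-1$}

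Here $\gamma=5/6$ and
\begin{gather*}
{\cal E}=1.49-\frac{2.02}m+\frac{6(1-\delta)}D+r\Psi,\qquad
\Psi=B-1-\delta-2\lambda+\frac{(r-1)Y}{12mD},\\
Y=2m+1-\frac2{m-1}+(r-2)\Big[4-2\lambda+\frac{2(r-1)}l\Big].
\end{gather*}
For $m=2$ we have $72\Psi=2r-31.36+6(r+7)^2/(r+25)$, which is positive for $r\ge4$. At $r=3$, $r\Psi>-0.17$, while $1.49-2.02/m=0.48$.

For $m\ge3$ the square bracket in $Y$ is at least $(15B-8)/(B+8)>0$. Dropping $Y$ gives $(B+8)\Psi\ge-B^2+6.83B-9.36$, which is positive for $2\le B\le4.5$. For $B\ge4.5$ we keep $Y$ and get $(B+8)\Psi\ge0.25B^2+1.78B-7.03>0$. This proves (\ref{E}).

\setcounter{section}{3}\setcounter{equation}{0}
\section*{Appendix C}

It remains to make the induction step for $l=2$. Equation (\ref{Trec}) reads
\begin{equation}\label{row2}
T_{2,n+1}=\frac{n-3}{A_\nu}\Big[bT_{2,n}+\frac{n-4}2(2-z)T_{3,n}\Big]+V_n,\qquad
V_n=\frac{A_1T_{1,n}}{A_\nu}+\sigma_{2,n}.
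\end{equation}
We estimate $V_n$ in two ways, according to the distance of $z$ from $1$.

\subsubsection*{The range $c\le3/4$}

Since $\tilde Z_{1,n}=(Z_{1,n}-Z_{2,n})+\tilde Z_{2,n}+\omega_n$, equation (\ref{refl}) gives
$$
|\tilde Z_{1,n}|\le2|\tilde Z_{2,n}|+1+|\eta|/|n+z| .
$$
Hence
\begin{align*}
|V_n|\le{}&\frac{2|A_1|(n-3)}{(n-1)|A_\nu|}|T_{2,n}|
+\frac1{|1-z|}\cdot\frac{n-1}{|n-1-z|}\Big(\frac{|n+z|+|\eta|}{n-2}+\frac{|1+z|}2\Big)\\
&+\frac{2(n-1)}{|n-1-z||n-z|}.
\end{align*}
The factor multiplying $1/|1-z|$, and the last term, are largest at $c=3/4$, $n=7$. Evaluating them there,
\begin{equation}\label{V1}
|V_n|\le\frac{2|A_1|(n-3)}{(n-1)|A_\nu|}\,G_{2,n}+\bar V,\qquad\bar V=\frac{3.5}{|1-z|}+0.4 .
\end{equation}

\subsubsection*{The range $c\ge3/4$}

In terms of (\ref{U}),
$$
V_n=\frac{A_{n-1}U_n}{(n-1)(n-2)}+\frac{2(n-1)z^2}{(n-1-z)(n-z)} .
$$
The case $l=1$ of (\ref{Zrec}) becomes
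\begin{equation}\label{Urec}
U_{n+1}=\frac{n(2+(n+1)z)}{A_n}\,U_n+\frac{n(n-1)(2+z)}{\eta A_n}\,\tilde Z_{2,n}
+\frac{z(1+z)(K-\Xi)}{2n(n+z)(n+1+z)},
\end{equation}
where
$$
K=(n-3)(n^2-2),\qquad\Xi=(n-2)(n+1)z+\frac{4n}z+\frac{10+6z}{1+z}.
$$

The coefficient of $U_n$ has modulus $|1-\omega_{n+1}|$. This is at most $1$, because $\re[\eta(n+1+\bar z)]\ge n+1$ and $|\eta|\le3$.

By (\ref{aa}), $|A_n|\ge(n+1)(n+\frac32)$, so $n(n-1)/|A_n|\le(n-2)/(n+1)$. The induction hypothesis gives (\ref{small}) at the current $n$. The second term of (\ref{Urec}) therefore has modulus at most $(\frac{n-2}{n+1})^2\le\frac{n-3}{n+3}$.

For the third term, note that $(10+6z)/(1+z)=8-2i\tan(\theta/2)$. Each summand of $\Xi$ thus has real part at least $3/4$ of its modulus, and so does $\Xi$. Moreover $\frac34(n^2+3n-2)+8\le|\Xi|\le\frac23K$. It follows that
$$
|K-\Xi|\le K-\tfrac12|\Xi|\le n\big(n^2-\tfrac{27}8n-\tfrac52\big).
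$$
With $|1+z|/|n+z|\le2/(n+1)$ and $|n+1+z|\ge n+\frac74$, the third term has modulus at most $\frac{n-4}{n+2}$.

Altogether
$$
|U_{n+1}|-|U_n|\le\frac{n-3}{n+3}+\frac{n-4}{n+2}\le2-\frac{12}{n+5/2}\le\frac{n+7}{16}.
$$
In view of (\ref{U7}), we may carry the bound $|U_n|\le(n-5)(n+18)/32$ along with the induction. It gives
\begin{equation}\label{V2}
|V_n|\le\frac{n^2-1}{(n-2)^2}|U_n|+\frac2{n-2}\le\bar V,\qquad\bar V=\frac{n^2+17n-27}{32}.
\end{equation}

\subsubsection*{Completion of the step}

Now $B=1+n/2$. We apply (\ref{tan}) afresh, with $\Lambda=B+3$ for $c\ge0$ and $\Lambda=B$ for $c<0$. This gives $|b|\le B+4c+\tau$, where
$$
\tau=\frac{25-24c}{n+8}\quad(c\ge0),\qquad\tau=\frac{16}{n+2}\quad(c<0).
$$
With $\Lambda=\frac32,2,3$ it gives $|2-z|\le\zeta$, where $\zeta$ is $(29-16c)/12$, $(9-4c)/4$ and $(7-2c)/3$ on $[\frac34,1]$, $[0,\frac34]$ and $[-1,0]$ respectively.

On the first interval take $\bar V$ from (\ref{V2}) and put $\chi=0$. On the other two take $\bar V$ from (\ref{V1}) and put $\chi=2|A_1|$. By (\ref{row2}), the bound $|T_{2,n+1}|\le G_{2,n+1}$ follows from
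$$
\Delta:=a_\nu(G_{2,n+1}-\bar V)-(n-3)\Big[(B+4c)G_{2,n}+\frac{n-4}2\zeta G_{3,n}\Big]-\varphi\ge0,
$$
where $\varphi=(n-3)\big(\tau+\chi/(n-1)\big)G_{2,n}$.

On $[0,\frac34]$ the functions $\bar V$ and $\chi$ are increasing and convex in $c$. They are at most $5.35$ and $8$ at $c=3/4$, and at most $2.875$ and $3.2$ at $c=0$. On $[-1,0]$ we replace them by these last two constants. Then $\Delta$ is concave in $c$ on each interval, and only the endpoints need be checked.

Put $q=n-7\ge0$. Apart from $\varphi$, every term of $\Delta$ is a polynomial in $q$. The bounds on $\varphi$ below follow from partial fractions; in the third to fifth lines the concave function $\varphi/G_{2,n}$ is bounded by a tangent, at $q=0,5,0$ respectively. Expanding, and rounding the coefficients down, gives the last column.
{\small
$$
\begin{array}{c|c|l|l}
\hbox{interval}&c&\varphi\le&\Delta\ge\\ \hline
[\frac34,1]&1&\frac14(q^2+14q+12.3)&0.048q^4+0.61q^3+0.09q^2+36q+139\\[2pt]
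&\frac34&\frac74(q^2+14q+12.3)&0.034q^4+0.06q^3-3.31q^2+9q+105\\[2pt]
{}[0,\frac34]&\frac34&(q+7.2)G_{2,n}&0.06q^4+q^3+1.4q^2+4\\[2pt]
&0&(0.75q+10.2)G_{2,n}&\frac1{32}q^2(q-2)^2+1.2q^2-3.1q+14\\[2pt]
{}[-1,0]&0&(1.2q+9.25)G_{2,n}&0.04q^4+0.2q^3+3q^2+15q+50\\[2pt]
&-1&19.2\,G_{2,n}-36(q+2)&11q^2+26q+24
\end{array}
$$}%
Every entry in the last column is positive for $q\ge0$. For the second this follows from $3.31^2<4\cdot0.034\cdot105$, and for the fourth from $3.1^2<4\cdot1.2\cdot14$. This completes the proof of (\ref{claim}), and with it that of Theorem \ref{T2}.

\end{document}
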